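# Finite termination for strictly feasible $P_*$ inequalities and optimal rates for monotone inequalities by smoothing and regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the system $f(x)\le0$ with $f:R^n\to R^n$. We show that the boundedness and nonsingularity hypotheses in Che's convergence theorems hold for no $P_0$-function. By smoothing a slack variable instead of the residual, we obtain a predictor-corrector algorithm that needs neither. For a continuously differentiable $P_*(\kappa)$-function, it stops at an exact solution whenever the system is strictly feasible. If the system is merely solvable and $f'$ is Lipschitz, it reaches violation $\eta$ after $O(\eta^{-3})$ linear systems. For solvable monotone systems, variants need $O(\eta^{-2})$ evaluations if $f$ is Lipschitz and $O(\eta^{-6/5})$ if $f'$ is Lipschitz. These two orders are optimal among dimension-free bounds for deterministic methods. For general strictly feasible $P_0$ systems, every deterministic method needs a number of evaluations exponential in $n$ in the worst case.

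**MSC:** 90C33; 90C30; 90C60

**Keywords:** nonlinear inequalities; predictor-corrector algorithm; $P_*$-function; finite termination; complexity

## 1 Introduction

This paper concerns the problem of finding $x\in R^n$ with

$$f(x)\le 0, \tag{1.1}$$

where $f:R^n\to R^n$ is continuous. We write $S$ for the solution set and $v(x)=\|f(x)_+\|$ for the violation. The system is *strictly feasible* if $f(x)<0$ for some $x$.

Finitely terminating methods for (1.1) are known under regularity conditions on the gradients [1] and for strictly feasible convex systems [2]. Levenberg-Marquardt and Gauss-Newton methods find stationary points of $v$. Their guarantees of reaching a solution use an error bound, a Polyak-Łojasiewicz inequality or convexity [3, 4]. Such conditions can fail even for a monotone function: for $f(x)=x^3+1$, the origin is stationary and infeasible. Smoothing methods [5–7] offer another approach. In particular, Che [7] applies a predictor-corrector method to

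$$H(\mu,\varepsilon,x)=\big(\mu,\ \varepsilon,\ \mu\ln(1+\exp(f(x)/\mu))+\varepsilon x\big)=0. \tag{1.2}$$

For a continuously differentiable $P_0$-function, Theorems 3.1 and 3.2 of [7] state that accumulation points of the iterates are solutions, and that the iterates are bounded if $S$ is nonempty and bounded. Convergence is superlinear if, in addition, $f'$ is locally Lipschitz and all matrices in the generalized Jacobian $\partial H$ at the limit are nonsingular.

We show that neither the boundedness assumption nor the nonsingularity assumption can be satisfied, and that the algorithm of [7] can fail on a strictly feasible monotone affine system. We therefore change the reformulation, and prove the following.

* For a continuously differentiable $P_0$-function, the new algorithm stops at a solution unless its iterates tend to infinity.
* If $f$ is also a $P_*(\kappa)$-function, strict feasibility alone gives finite termination. With no assumption on $S$, the limiting violation is at most $(1+2\kappa)/\sqrt{1+4\kappa}$ times $\inf v$, and this factor is attained.
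* For a solvable $P_*(\kappa)$ system, violation $\eta$ costs $O(\eta^{-3})$ linear systems if $f'$ is Lipschitz. A derivative-free variant has cost polynomial in $1/\eta$, for fixed $\kappa$, if $f$ is only Lipschitz.
* For solvable monotone systems, the optimal dimension-free deterministic evaluation complexity has order $\eta^{-2}$ for Lipschitz $f$ and $\eta^{-6/5}$ for Lipschitz $f'$.
* On the whole $P_0$ class, no deterministic method has an evaluation bound polynomial in $n$ and $1/\eta$.

The closest analyses concern other problems. Regularized paths for $P_0$ and $P_*$ complementarity problems are studied in [8, 9], and the interior-point rates for $P_*$ problems in [10] use a scaled Lipschitz condition. Monotone *equations* have complexity $O(\eta^{-1})$ [11, 12] and, up to a logarithm, $O(\eta^{-2/5})$ [13] in the two smoothness classes. Our lower bounds thus show that monotone inequalities are strictly harder than monotone equations. We know of no earlier finite termination theorem or complexity bound for (1.1) under our assumptions.

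Section 2 gives the reformulation and the basic estimate. Section 3 contains the algorithm and its analysis. Section 4 gives examples and lower bounds.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e=(1,\dots,1)^\top$ and $a_+=\max\{a,0\}$. Scalar functions and inequalities act on vectors componentwise.

## 2 Smooth reformulation of the inequalities

We begin with two classes of functions. For $x,y\in R^n$, let $p(x,y)$ be the vector with components $p_i=(x_i-y_i)(f_i(x)-f_i(y))$.

**Definition 2.1** $f$ is a *$P_0$-function* if, whenever $x\ne y$, some index $i$ has $x_i\ne y_i$ and $p_i\ge0$.

**Definition 2.2** (see [9, 14]) Let $\kappa\ge0$ and $\tau=1+4\kappa$. Then $f$ is a *$P_*(\kappa)$-function* if $\tau\sum_i(p_i)_+\ge\sum_i(-p_i)_+$ for all $x,y$. Equivalently, for all $x,y$ there is a diagonal matrix $W$ with diagonal entries in $[1,\tau]$ such that

$$(x-y)^\top W\big(f(x)-f(y)\big)\ge0. \tag{2.1}$$

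The case $\kappa=0$ is monotonicity, and every $P_*(\kappa)$-function is a $P_0$-function. Put

$$K=\frac{1+\tau}{2\sqrt\tau}=\frac{1+2\kappa}{\sqrt{1+4\kappa}}\in[1,\sqrt\tau].$$

Our first result uses a fixed point argument of the kind found in [15].

**Proposition 2.1** *Let $f$ be a continuous $P_0$-function. For every $\bar x$ and $t>0$ there is $u\ge0$ with $e^\top u=t$ and $f(\bar x-u)\le f(\bar x)$. Hence $S$ is empty or unbounded, and it has no isolated point.*

*Proof* Let $\Sigma=\{u\ge0:e^\top u=t\}$ and $g(u)=f(\bar x-u)-f(\bar x)$. By Brouwer's theorem, some $u\in\Sigma$ equals the projection of $u+g(u)$ onto $\Sigma$. Then $g(u)^\top(u'-u)\le0$ for all $u'\in\Sigma$, so $g_i(u)=\max_jg_j(u)$ whenever $u_i>0$. Definition 2.1 gives an index with $u_i>0$ and $g_i(u)\le0$. Thus $g(u)\le0$. □

The zeros of $H$ in (1.2) are the points $(0,0,x)$ with $x\in S$. If all matrices in $\partial H$ were nonsingular at such a point, it would be an isolated zero by Clarke's inverse function theorem [16]. So Proposition 2.1 rules out both assumptions of [7].

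We now write (1.1) as $f(x)+s=0$ and make the slack $s$ a positive increasing function of $x$. For a fixed $\mu>0$, take the Chen-Harker-Kanzow-Smale function [17]

$$\phi(a)=\tfrac12\big(a+\sqrt{a^2+4\mu^2}\big)>0 .$$

Direct calculation gives

$$\phi(a)-\phi(-a)=a,\qquad \phi(a)\phi(-a)=\mu^2,\qquad 0<\phi'<1,\qquad 0<\phi''\le\frac1{4\mu}. \tag{2.2}$$

Define

$$G(x)=f(x)+\phi(x),\qquad \Phi(\varepsilon,x)=G(x)+\varepsilon x .$$

Every zero of $G$ is strictly feasible, so $\mu$ need not tend to zero.

**Lemma 2.1** *Let $f$ be a continuous $P_0$-function.*

(a) *For $\varepsilon\ge0$, the map $\Phi(\varepsilon,\cdot)$ is injective. If $f$ is continuously differentiable, then $\Phi'_x(\varepsilon,x)$ is nonsingular.*

(b) *For $\varepsilon>0$, $\|\Phi(\varepsilon,x)\|\to\infty$ as $\|x\|\to\infty$.*

(c) *If $f$ is a $P_*(\kappa)$-function and $\varepsilon>0$, then $\varepsilon\|x-y\|\le K\|\Phi(\varepsilon,x)-\Phi(\varepsilon,y)\|$.*

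*Proof* (a) Since $\phi$ is strictly increasing, the index in Definition 2.1 satisfies $(x_i-y_i)(\Phi_i(\varepsilon,x)-\Phi_i(\varepsilon,y))>0$. This gives injectivity. The Jacobian of a $P_0$-function has nonnegative principal minors [18], so adding a positive diagonal matrix makes its determinant positive.

(b) We argue as in [8]. Suppose that $\|x^j\|\to\infty$ while $\Phi(\varepsilon,x^j)$ is bounded. Along a subsequence, each coordinate is bounded or tends to $\pm\infty$. Replace the unbounded coordinates by zero to get a bounded sequence $y^j$. Since $G$ is a $P_0$-function, along a further subsequence one unbounded coordinate $i$ satisfies $x_i^j(G_i(x^j)-G_i(y^j))\ge0$. Then $|\Phi_i(\varepsilon,x^j)|\ge\varepsilon|x_i^j|-|G_i(y^j)|\to\infty$, a contradiction.

(c) For $W$ as in Definition 2.2, the matrix $(W-I)(\tau I-W)$ is positive semidefinite. Hence $(1+\tau)z^\top Wz\ge\|Wz\|^2+\tau\|z\|^2$, which gives the Kantorovich inequality

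$$\|z\|\,\|Wz\|\le K\,z^\top Wz. \tag{2.3}$$

Take $z=x-y$ and $W$ from (2.1). As $\phi$ is increasing, $z^\top W(\Phi(\varepsilon,x)-\Phi(\varepsilon,y))\ge\varepsilon z^\top Wz$. Now apply (2.3) and the Cauchy-Schwarz inequality. □

The next lemma is the basic estimate. It adapts the argument of Brézis and Haraux [19] on ranges of sums of monotone operators; a quantitative use of that argument appears in [20].

**Lemma 2.2** *Let $f$ be a $P_*(\kappa)$-function, $\beta\ge\mu$, $0<\varepsilon\le1$ and $\|\Phi(\varepsilon,x)\|\le\beta\sqrt\varepsilon$. For any $\bar x\in R^n$, put*

$$D=\|\bar x\|+\|f(\bar x)\|+\sqrt n\,\mu+\beta. \tag{2.4}$$

(a) *We have $v(x)\le\beta\sqrt\varepsilon+\varepsilon\|x\|\le Kv(\bar x)+3D\sqrt{\tau\varepsilon}$.*

(b) *If $f(\bar x)\le-\rho e$ with $\rho>0$, and $\sqrt\varepsilon\le\mu^2\rho/(2\beta\tau D^2)$, then $f(x)<0$.*

*Proof* Put $h=\Phi(\varepsilon,x)$, $s=\phi(x)$ and $w=\phi(-x)$. Then $f(x)=h-s-\varepsilon x$ with $s>0$, which gives the first inequality in (a). Let

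$$z=x-\bar x,\qquad m=(-f(\bar x))_+,\qquad c=f(\bar x)_++\varepsilon\bar x-h .$$

Then $f(x)-f(\bar x)=m-s-\varepsilon z-c$, and

$$\|c\|\le v(\bar x)+(\|\bar x\|+\beta)\sqrt\varepsilon. \tag{2.5}$$

By (2.2), $x_i=s_i-w_i$ and $s_iw_i=\mu^2$. Therefore

$$z_i(m_i-s_i)=(s_i-\bar x_i)(m_i-s_i)+\mu^2-m_iw_i\le\tfrac14(m_i-\bar x_i)^2+\mu^2-m_iw_i .$$

Inserting this into (2.1) for the pair $x,\bar x$ gives

$$\varepsilon z^\top Wz+z^\top Wc+m^\top w\le\tau B^2,\qquad B:=\sqrt n\,\mu+\tfrac12\big(\|\bar x\|+\|f(\bar x)\|\big). \tag{2.6}$$

(a) If $\varepsilon\|z\|>K\|c\|$, then (2.3) and $z^\top Wz\ge\|z\|^2$ give

$$\tau B^2\ge z^\top Wz\Big(\varepsilon-\frac{K\|c\|}{\|z\|}\Big)\ge\frac{(\varepsilon\|z\|-K\|c\|)^2}{\varepsilon}.$$

So $\varepsilon\|z\|\le K\|c\|+B\sqrt{\tau\varepsilon}$ in every case. By (2.5),

$$\beta\sqrt\varepsilon+\varepsilon\|x\|\le Kv(\bar x)+\sqrt\varepsilon\,\big[(K+1)(\|\bar x\|+\beta)+B\sqrt\tau\big],$$

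and the bracket is at most $3D\sqrt\tau$.

(b) Now $v(\bar x)=0$ and $m\ge\rho e$. Since $\varepsilon z_i^2+z_ic_i\ge-c_i^2/(4\varepsilon)$, (2.5) and (2.6) give

$$\rho\,e^\top w\le\tau B^2+\tfrac\tau4(\|\bar x\|+\beta)^2\le\tau D^2 .$$

Thus $w_i\le M:=\tau D^2/\rho$, so $s_i\ge\mu^2/M$ and $-x_i\le M$. By assumption, $\sqrt\varepsilon M\le\mu^2/(2\beta)\le\mu/2$. Hence

$$Mf_i(x)\le\beta\sqrt\varepsilon M-\mu^2+\varepsilon M^2\le-\mu^2/4<0 .\qquad\square$$

## 3 Algorithm and convergence

Lemma 2.2 suggests decreasing $\varepsilon$ while maintaining

$$\|\Phi(\varepsilon_k,x^k)\|\le\beta\sqrt{\varepsilon_k},\qquad \varepsilon_k=4^{-k}. \tag{3.1}$$

**Algorithm 3.1**

Step 0. Choose any $x^0\in R^n$, $\mu>0$ and $\beta\ge\max\{\mu,\|\Phi(1,x^0)\|\}$. Put $k=0$.

Step 1. If $f(x^k)\le0$, stop. Otherwise put $F=\Phi(\varepsilon_{k+1},\cdot)$.

Step 2. Predictor. Solve

$$\Phi(\varepsilon_k,x^k)+(\varepsilon_{k+1}-\varepsilon_k)x^k+\Phi'_x(\varepsilon_k,x^k)\Delta x=0 .$$

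Put $y=x^k+\Delta x$ if $\|F(x^k+\Delta x)\|\le\|F(x^k)\|$, and $y=x^k$ otherwise.

Step 3. Corrector. While $\|F(y)\|>\beta\sqrt{\varepsilon_{k+1}}$, solve $F(y)+F'(y)d=0$ and replace $y$ by $y+td$. Here $t$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with

$$\|F(y+td)\|\le(1-t/2)\|F(y)\|. \tag{3.2}$$

Step 4. Put $x^{k+1}=y$, increase $k$ by one and go to Step 1.

**Remark 3.1** The algorithm uses no knowledge of $\kappa$, of Lipschitz constants or of a feasibility margin. By a *variant* we mean the algorithm with Steps 2 and 3 replaced by another procedure that maintains (3.1).

**Lemma 3.1** *If $f$ is a continuously differentiable $P_0$-function, then every iteration of Algorithm 3.1 is well defined and finite, and (3.1) holds.*

*Proof* The linear systems are nonsingular by Lemma 2.1(a). By Lemma 2.1(b), the points of Step 3 lie in a compact level set of $\|F\|$, on which $d$ is bounded. Hence $F(y+td)=(1-t)F(y)+o(t)$ uniformly on this set. While $\|F(y)\|>\beta\sqrt{\varepsilon_{k+1}}$, the accepted steps $t$ are therefore bounded away from zero. By (3.2), $\|F(y)\|$ decreases geometrically and the loop ends. □

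The next two lemmas supply correctors for the variants. The first uses nested continuation, an idea applied to monotone equations by Gaponenko [21].

**Lemma 3.2** *Let $f$ be an $\ell$-Lipschitz $P_*(\kappa)$-function and $0<\varepsilon\le1$. From any point, $\|\Phi(\varepsilon,\cdot)\|$ can be reduced by a factor $4$ with at most $2(4(\ell+1)/\varepsilon)^{3.5K}$ evaluations of $f$.*

*Proof* Let $\lambda_j=\varepsilon(1-\frac1{5K})^{-j}$ and $J=\lceil5K\ln(4(\ell+1)/\varepsilon)\rceil$, so that $\lambda_J\ge4(\ell+1)$. For $j=J,\dots,0$ we construct maps $\mathcal R_j$ such that, for all $y,u$,

$$\|\Phi(\lambda_j,\mathcal R_j(y,u))-u\|\le\tfrac14\|\Phi(\lambda_j,y)-u\|. \tag{3.3}$$

Let $\mathcal R_J(y,u)$ be the point $y'=y-(\Phi(\lambda_J,y)-u)/\lambda_J$. Then $\Phi(\lambda_J,y')-u=G(y')-G(y)$. Since $G$ is $(\ell+1)$-Lipschitz, (3.3) holds for $j=J$.

For $j<J$, put $\alpha=\lambda_{j+1}-\lambda_j=\lambda_{j+1}/(5K)$ and consider the step $y'=\mathcal R_{j+1}(y,u+\alpha y)$. Let

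$$r=\|\Phi(\lambda_j,y)-u\|=\|\Phi(\lambda_{j+1},y)-u-\alpha y\| .$$

By (3.3) for $j+1$ and Lemma 2.1(c), $\|y'-y\|\le5Kr/(4\lambda_{j+1})$. Hence

$$\|\Phi(\lambda_j,y')-u\|\le r/4+\alpha\|y'-y\|\le r/2 .$$

Two such steps define $\mathcal R_j$. Finally, $\mathcal R_0(y,0)$ uses $2^J$ evaluations, and $5\ln2<3.5$. □

The second corrector is the anchored scheme of [11–13], and its exponents are due to those papers. We prove the form needed here. An *evaluation* of $f$ and $f'$ means computing them at one point; work on the resulting model equations is not counted.

**Lemma 3.3** *Let $f$ be monotone, $0<\varepsilon\le1$, $F=\Phi(\varepsilon,\cdot)$ and $r=\|F(y^0)\|>0$. A point with $\|F\|\le r/2$ can be found*

(a) *with $O((\ell+2)/\varepsilon)$ evaluations of $f$, if $f$ is $\ell$-Lipschitz;*

(b) *with $O(1+(Lr/\varepsilon^2)^{2/5})$ evaluations of $f$ and $f'$, if $f'$ is $L$-Lipschitz with $L>0$.*

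*The constants are absolute.*

*Proof* Translate so that $y^0=0$. Being continuous and strongly monotone with modulus $\varepsilon$, the map $F$ has a zero of norm at most $\Lambda=r/\varepsilon$. Given numbers $0=A_0<A_1<\cdots$, put $a_i=A_{i+1}-A_i$ and

$$T_i(y)=y+a_iF(y)-\frac{A_i}{A_{i+1}}y^i,\qquad \hat y^i=\frac{A_i}{A_{i+1}}\big(y^i-a_iF(y^i)\big).$$

Choose $y^{i+1}$ with

$$\|T_i(y^{i+1})\|\le\tfrac12\|y^{i+1}-\hat y^i\|. \tag{3.4}$$

Let $P_i=A_iF(y^i)$ and $Q_i=(A_iy^i-A_{i+1}y^{i+1})/a_i$. Then

$$Q_i-P_i=\frac{A_{i+1}}{a_i}(\hat y^i-y^{i+1}),\qquad P_{i+1}-Q_i=\frac{A_{i+1}}{a_i}T_i(y^{i+1}).$$

Also $A_i(y^i-y^{i+1})=a_i(Q_i+y^{i+1})$ and $A_{i+1}(y^i-y^{i+1})=a_i(Q_i+y^i)$. Monotonicity of $F$ therefore gives $P_{i+1}^\top(Q_i+y^{i+1})\le P_i^\top(Q_i+y^i)$. For $V_i=P_i^\top y^i+\frac12\|P_i\|^2$, it follows that

$$V_{i+1}-V_i\le\tfrac12\|P_{i+1}-Q_i\|^2-\tfrac12\|Q_i-P_i\|^2\le-\tfrac38\|Q_i-P_i\|^2 .$$

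We have $V_0=0$, and comparison with the zero of $F$ gives $V_N\ge\frac12\|P_N\|^2-\Lambda\|P_N\|$. Hence

$$\|F(y^N)\|\le\frac{2\Lambda}{A_N},\qquad \sum_{i<N}\|Q_i-P_i\|^2\le\tfrac43\Lambda^2. \tag{3.5}$$

It thus suffices to reach $A_N\ge4/\varepsilon$.

(a) Take $a_i=1/(2\ell+4)$ and $y^{i+1}=(A_i/A_{i+1})y^i-a_iF(\hat y^i)$. Then $T_i(y^{i+1})=a_i(F(y^{i+1})-F(\hat y^i))$. Since $F$ is $(\ell+2)$-Lipschitz, (3.4) holds.

(b) Take $A_i=i^{5/2}/(L\Lambda)$ and $N=\lceil(4Lr/\varepsilon^2)^{2/5}\rceil$. Fix $i<N$ and write $T=T_i$, $\hat y=\hat y^i$, $M=a_iL$. Let $T^y$ denote $T$ with $f$ replaced by its linearization at $y$. Both maps are strongly monotone with modulus $1$, and

$$\|T(y')-T^y(y')\|\le\tfrac M2\|y'-y\|^2 .$$

Let $\delta$ be the distance from $\hat y$ to the zero of $T$.

First solve the strongly monotone model equation $T^{\hat y}(\hat y+d)+M\|d\|d=0$. Monotonicity of $T^{\hat y}$ between $\hat y+d$ and the zero of $T$ gives

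$$\|d\|^2(\|d\|-\delta)\le\tfrac12\delta^2(\|d\|+\delta).$$

So $\|d\|\le2\delta$, and $y=\hat y+d$ satisfies $\|T(y)\|\le\frac32M\|d\|^2\le6M\delta^2$.

As long as $y$ fails (3.4), replace it by the solution $y'$ of $T^y(y')=(1-t)T(y)$, where $t=\min\{1,1/(M\|T(y)\|)\}$. Then $\|y'-y\|\le t\|T(y)\|$, so $\|T(y')\|\le(1-t/2)\|T(y)\|$. Each step therefore halves $\|T\|$ or lowers it by $1/(2M)$. Since $\|y-\hat y\|\ge\delta-\|T(y)\|$, condition (3.4) holds once $\|T(y)\|\le\delta/3$. Thus $y^{i+1}$ costs $O(1+M^2\delta^2)$ evaluations.

By (3.4), $\delta\le\frac32\|y^{i+1}-\hat y^i\|$. Together with $a_i\le\frac52(i+1)^{3/2}/(L\Lambda)$, this gives

$$M\delta\le\frac{3La_i^2}{2A_{i+1}}\|Q_i-P_i\|\le\frac{10\sqrt N}{\Lambda}\|Q_i-P_i\| .$$

By (3.5), the total cost is $O(N)$. □

We can now prove the convergence theorem.

**Theorem 3.1** *Let $f$ be a continuously differentiable $P_0$-function, and run Algorithm 3.1 from any point.*

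(a) *If $G$ has a zero, the algorithm stops at a solution of (1.1) after finitely many iterations. If the algorithm does not stop, then $\|x^k\|\to\infty$.*

*Suppose further that $f$ is a $P_*(\kappa)$-function. Let $\bar x\in R^n$ be arbitrary, with $D$ as in (2.4).*

(b) *Every iterate satisfies $v(x^k)\le Kv(\bar x)+3D\sqrt\tau\,2^{-k}$. Hence an infinite run has $\limsup v(x^k)\le K\inf v$. In particular, $v(x^k)\to0$ if $S\neq\emptyset$, and $v(x^k)\to\inf v$ if $f$ is monotone.*

(c) *If $f(\bar x)\le-\rho e$ with $\rho>0$, the algorithm stops at a solution no later than the first $k$ with $2^k\ge2\beta\tau D^2/(\mu^2\rho)$.*

*Parts (b) and (c) also hold for every variant, without differentiability of $f$.*

*Proof* (a) Suppose that $G(x^*)=0$ and the run is infinite. By (3.1), $h^k=\Phi(\varepsilon_k,x^k)\to0$. Since $G'(x^*)$ is nonsingular, the implicit function theorem gives, for large $k$, solutions of $\Phi(\varepsilon_k,x)=h^k$ that tend to $x^*$. By injectivity, these solutions are the $x^k$. But $f(x^*)=-\phi(x^*)<0$, so Step 1 eventually stops the run, a contradiction. Finally, an accumulation point of an infinite run would be a zero of $G$, so there is none.

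Parts (b) and (c) follow from (3.1) and Lemma 2.2. □

**Remark 3.2** Part (a) applies outside the $P_*$ class. For example, $f(x)=(x_2-2,-1)^\top$ is a $P_0$-function but not a $P_*(\kappa)$-function for any $\kappa$. With $\mu=1$, the map $G$ vanishes at $(3/2,0)^\top$.

Next we bound the total work, including all inner steps.

**Theorem 3.2** *Let $f$ be a $P_*(\kappa)$-function, $\bar x\in S$ and $0<\eta\le1$. A point with $v\le\eta$ is found*

(a) *by Algorithm 3.1 with $O(\eta^{-3})$ linear systems, if $f'$ is $L$-Lipschitz;*

(b) *by a variant with $O(\eta^{-7K})$ evaluations of $f$, if $f$ is $\ell$-Lipschitz;*

(c) *by a variant with $O(\eta^{-2})$ evaluations of $f$, if $f$ is monotone and $\ell$-Lipschitz;*

(d) *by a variant with $O(\eta^{-6/5})$ evaluations of $f$ and $f'$, if $f$ is monotone and $f'$ is $L$-Lipschitz.*

*The variants take $\kappa$ and the Lipschitz constant as input. The constants depend only on $\kappa$, $\beta$, an upper bound on $D$ and the Lipschitz constant, and in (a) also on $\mu$.*

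*If $f(\bar x)\le-\rho e$ with $0<\rho\le1$, an exact solution is found within the same bounds with $\rho$ in place of $\eta$. All constants then depend on $\mu$ as well.*

*Proof* Let $E=3D\sqrt\tau$. By Lemma 2.2(a),

$$\|\Phi(\varepsilon_j,x^{j-1})\|\le\beta\sqrt{\varepsilon_{j-1}}+\varepsilon_{j-1}\|x^{j-1}\|\le2E\,2^{-j}. \tag{3.6}$$

The target for $x^j$ is $\beta2^{-j}$. So $\nu=\lceil\log_2(2E/\beta)\rceil$ halvings of the residual suffice, for every $j$.

For (a), let $L_\mu=L+1/(4\mu)$, $\omega=\varepsilon_j^2/(L_\mu K^2)$ and $r=\|F(y)\|$. The predictor does not increase the residual. For the corrector we use the usual damped Newton estimate (cf. [22]). The Jacobian $F'$ is $L_\mu$-Lipschitz by (2.2), and $\|d\|\le Kr/\varepsilon_j$ by Lemma 2.1(c). Hence

$$\|F(y+td)\|\le(1-t)r+\frac{t^2r^2}{2\omega},$$

and (3.2) holds for $t\le\min\{1,\omega/r\}$. Each step therefore halves $r$ or lowers it by at least $\omega/4$. By (3.6), computing $x^j$ takes at most $1+\nu+8EL_\mu K^28^j$ linear systems. The total for $x^1,\dots,x^k$ is at most

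$$10EL_\mu K^2\,8^k+(1+\nu)k .$$

For (b), (c) and (d), compute $x^j$ by at most $\nu$ applications of Lemma 3.2, Lemma 3.3(a) and Lemma 3.3(b), respectively. In the last case, (3.6) gives $r/\varepsilon_j^2\le2E\,8^j$. The totals are $O(2^{7Kk})$, $O(2^{2k})$ and $O(2^{6k/5})$.

By Theorem 3.1, we need only $2^k=O(1/\eta)$ for violation $\eta$, and $2^k=O(1/\rho)$ for termination. □

**Remark 3.3** If $\|f(0)\|\le1$, we may take $x^0=0$, $\mu=n^{-1/2}$ and $\beta=2$. Then $D=\|\bar x\|+\|f(\bar x)\|+3$, and the bounds in terms of $\eta$ in (b)–(d) do not depend on $n$.

## 4 Worst-case examples

We now examine how far these results can be improved. The first example shows why we changed the algorithm of [7].

**Example 4.1** Let $f(x)=(1-\alpha x_2,\ \alpha x_1)^\top$ with $\alpha>0$. This function is monotone and $f(-1,2/\alpha)<0$, so Algorithm 3.1 terminates finitely.

Now run the algorithm of [7] from $x^0=0$, with any admissible parameters $\mu_0,\varepsilon_0,\gamma$ in the notation of that paper. Admissibility does not depend on $\alpha$. By [7, Lemma 3.1], its iterates $z^k=(\mu_k,\varepsilon_k,x^k)$ satisfy $\varepsilon_k\ge\gamma\varepsilon_0\|H(z^k)\|$. The last component of $H(z^k)$ exceeds $\varepsilon_kx_2^k$, so $x_2^k<1/(\gamma\varepsilon_0)$. For $\alpha=\gamma\varepsilon_0/2$, we get $f_1(x^k)>1/2$ for every $k$.

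**Example 4.2** The factor $K$ in Theorem 3.1(b) is attained. Let

$$W=\operatorname{diag}(\tau,1),\quad q=(1,\sqrt\tau)^\top,\quad c=(\sqrt\tau,-1)^\top,\quad f(x)=q+W^{-1}cc^\top x .$$

Then (2.1) holds. The range of $f$ is the line $\sqrt\tau y_1+y_2=2\sqrt\tau$, so $\inf v=2\sqrt\tau/\sqrt{1+\tau}$. Since $c^\top q=0$, we have $\Phi(\varepsilon,-q/\varepsilon)=\phi(-q/\varepsilon)\to0$ as $\varepsilon\downarrow0$. Lemma 2.1(c) and (3.1) give $\varepsilon_kx^k\to-q$. Hence $\phi(x^k)\to0$ and $f(x^k)\to q$, so $v(x^k)\to\sqrt{1+\tau}=K\inf v$.

For the lower bounds, a *method* is any deterministic rule that chooses each query point from the values of $f$ and $f'$ at the earlier ones. Its output counts as a query. We use the resisting oracle and hidden bump techniques of Nemirovsky and Yudin [23]. Let

$$b(y)=\big((1-\|y\|^2)_+\big)^2 .$$

This function is $2$-Lipschitz and its gradient is $8$-Lipschitz.

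**Example 4.3** Let $n\ge2$ and $0<\rho\le1/64$. Write $x=(x_1,y)$ and choose $c\in R^{n-1}$ with $\|c\|\le1$. Put

$$f_1(x)=\rho-2\rho\,b\Big(\frac{y-c}{4\sqrt\rho}\Big),\qquad f_2=\dots=f_n=-\rho .$$

This is a $P_0$-function, because $f_2,\dots,f_n$ are constant and $f_1$ does not depend on $x_1$. Both $f$ and $f'$ are $1$-Lipschitz, and $f(0,c)=-\rho e$.

**Theorem 4.1** *Let $n\ge2$ and $0<\rho\le1/64$.*

(a) *Consider the $P_0$-functions with $1$-Lipschitz Jacobian such that $f(\bar x)\le-\rho e$ for some $\|\bar x\|\le1$. In the worst case, every method needs at least $(64\rho)^{-(n-1)/2}$ queries to find a point with $v<\rho$. For fixed $n$, a solution can be found with $O(\rho^{-(n-1)/2})$ queries.*

(b) *Let $C\subset R^n$ be a nonempty closed cone with $C+R^n_+\subset C$. Consider the functions with $p(x,y)\in C$ for all $x,y$. Either all of them are $P_*(\kappa)$-functions for one $\kappa$, or, after renumbering the coordinates, they include all the functions of Example 4.3.*

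*Proof* (a) Take a maximal set of points $c$ in the unit ball of $R^{n-1}$ with mutual distances greater than $8\sqrt\rho$. By comparison of volumes, it has at least $(8\sqrt\rho)^{-(n-1)}$ elements. The corresponding bumps in Example 4.3 have disjoint supports. Answer every query as if there were no bump. With fewer queries than bumps, some support is missed. For that function all answers are correct, and $v=\rho$ at every query.

For the upper bound, Proposition 2.1 gives a point $x^*$ with $f(x^*)\le-\rho e$ in the $(n-1)$-dimensional simplex $\{x\le e:\ e^\top x=-n\}$. Query a $\sqrt\rho$-net of this simplex with $O(\rho^{-(n-1)/2})$ points. At each net point $y$, look for $d$ with

$$\|d\|\le\sqrt\rho,\qquad f(y)+f'(y)d\le-\tfrac\rho2e .$$

The linearization error is at most $\rho/2$. So $d=x^*-y$ qualifies at the net point nearest to $x^*$, and any such $d$ gives $f(y+d)\le0$.

(b) Suppose $C$ contains no nonzero $p\le0$. Then $\sum_i(p_i)_+$ has a positive minimum $1/\tau\le1$ on the compact set $\{p\in C:\sum_i|p_i|=1\}$, and Definition 2.2 holds with this $\tau$.

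Otherwise $C$ contains some $p\le0$ with, say, $p_1<0$. Adding nonnegative vectors and scaling shows that $C$ contains the first coordinate axis. In Example 4.3, every $p(x,y)$ lies on this axis. □

Thus, among classes defined by such a cone, those contained in a $P_*$ class are the only ones that escape the lower bound in (a).

Our last example couples a hidden bump to a chain with hidden directions, a standard device in lower bounds for convex minimization and monotone equations. The bump provides a solution near the origin. Away from the bump, a small violation forces one variable to be large, which the chain prevents until all its directions have been found.

**Example 4.4** Let $N\ge1$, $0<\lambda\le1$, $\gamma=\sqrt{\lambda/N}$ and $h=1/(4N\sqrt\lambda)$. Define $g:R\to R$ by

$$g(0)=0,\qquad g'(t)=\min\{1,(2|t|/h-1)_+\}.$$

Then $g$ vanishes near $0$ and $|g(t)-t|\le h$. Also $g$ is $1$-Lipschitz and $g'$ is $(2/h)$-Lipschitz.

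Write $x=(\sigma,y,u',u'')\in R\times R^{N+2}\times R^{2N}\times R^{2N}$ and $u=u'-u''$. Index $y$ by $0,\dots,N+1$, with unit vectors $e^0,\dots,e^{N+1}$. Choose $j\in\{1,\dots,N+1\}$ and orthonormal vectors $q_1,\dots,q_N\in R^{2N}$. Put $c^j=e^0-4e^j$ and

$$U=u-\frac{\sigma}{\sqrt N}q_1-\sum_{i<N}g(q_i^\top u)\,q_{i+1},\qquad
f(x)=\begin{pmatrix}\gamma^2\sigma+\gamma(1-y_0)\\ y+\big[\gamma\sigma-b\big(\tfrac12(y-c^j)\big)\big]e^0\\ \lambda U\\ -\lambda U\end{pmatrix}. \tag{4.1}$$

**Theorem 4.2** *Let $N\ge1$ and $n=5N+3$. Consider the continuously differentiable, monotone, $5$-Lipschitz functions with $\|f(0)\|\le1$ that have a solution $\bar x$ with $\|\bar x\|+\|f(\bar x)\|\le9$. For every method,*

(a) *some such function has $v\ge\frac18N^{-1/2}$ at each of the first $N$ queries;*

(b) *some such function with $25$-Lipschitz Jacobian has $v\ge\frac18N^{-5/6}$ at each of the first $N$ queries.*

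*Hence the dimension-free orders $\eta^{-2}$ and $\eta^{-6/5}$ in Theorem 3.2 are optimal.*

*Proof* We first check that (4.1) belongs to the class. Let $\Delta$ denote differences between two points. The terms coupling $\sigma$ and $y_0$ cancel, so

$$\Delta x^\top\Delta f=\lambda\Big[\frac{(\Delta\sigma)^2}{N}+\Delta u^\top\Delta U\Big]+\big[\|\Delta y\|^2-\Delta y_0\,\Delta b\big].$$

Orthonormality gives $\|\Delta u-\Delta U\|^2\le(\Delta\sigma)^2/N+\|\Delta u\|^2$, so the first bracket is nonnegative. The second is nonnegative because the rescaled bump is $1$-Lipschitz. Thus $f$ is monotone.

The four blocks of $f$ have Lipschitz constants at most $\sqrt2,\sqrt5,2\sqrt2,2\sqrt2$, so $f$ is $5$-Lipschitz. Its Jacobian has Lipschitz constant at most

$$2+4\sqrt2\,\lambda/h=2+16\sqrt2\,N\lambda^{3/2}. \tag{4.2}$$

Also $\|f(0)\|=\gamma\le1$. The point $\bar x=(0,c^j,0,0)$ has norm $\sqrt{17}$, and $f(\bar x)=(0,-4e^j,0,0)\le0$.

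Next we choose the hidden data. When the $k$th query $x^k$ is made, $k\le N$, choose a unit vector $q_k$ orthogonal to $q_1,\dots,q_{k-1}$ and $u^1,\dots,u^k$. This imposes at most $2N-1$ linear conditions. Answer by (4.1), omitting the bump and the terms with $i\ge k$. The closed balls of radius $2$ about the $N+1$ points $c^j$ are disjoint. So at the end we can choose $j$ whose ball contains none of $y^1,\dots,y^N$. Every omitted term then vanishes near the query at which it was omitted, and all answers are correct.

At each query the bump vanishes and $q_N^\top u=0$. Let $\eta$ be the violation there. The last two blocks of $f$ give $\lambda\|U\|\le\eta$. Moreover,

$$\sum_{i\le N}q_i^\top U=-\frac{\sigma}{\sqrt N}+\sum_{i<N}\big(q_i^\top u-g(q_i^\top u)\big).$$

Hence $|\sigma|\le N\eta/\lambda+N^{3/2}h$, that is, $\gamma^2|\sigma|\le\eta+\gamma/4$. Adding $\gamma$ times the $y_0$-component of $f$ to its first component gives

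$$2\eta\ge\gamma+2\gamma^2\sigma\ge\gamma/2-2\eta .$$

So $\eta\ge\gamma/8$. Taking $\lambda=1$ proves (a). Taking $\lambda=N^{-2/3}$ proves (b), since (4.2) is then below $25$. The matching upper bounds are Theorem 3.2(c) and (d) with Remark 3.3. □

## 5 Conclusion

The boundedness and nonsingularity assumptions of [7] cannot hold for a $P_0$-function. After smoothing the slack, strict feasibility alone yields finite termination for continuously differentiable $P_*(\kappa)$-functions. For solvable systems, Lipschitz assumptions give polynomial work bounds, which no deterministic method can extend to all $P_0$-functions. In the monotone case, the dimension-free evaluation bounds for approximate feasibility are optimal among deterministic methods. We do not know the optimal exponents for $\kappa>0$, and we have not tested the algorithm numerically.
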